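\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\[0.5mm]#2\end{smallmatrix}\right]}

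\begin{document}

\title{A pole placement theorem for state-to-output decoupling with distinct real modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state feedback achieves state-to-output decoupling when each closed-loop mode is visible from at most one output. The known conditions cover the case where the modes of each output are specified, and the case where only their numbers are. We ask what happens when the visible spectrum and the number of modes per output are both specified, but the designer may decide which mode goes to which output. For a right invertible system, and with the least possible number of visible modes, we prove that every attainable list of numbers can be obtained with \emph{every} stable visible spectrum made of distinct real values. No assumption on the invariant zeros is needed. With more visible modes, the conclusion persists provided that the modes avoid the uncancelled zeros and that the Cauchy matrix formed by these zeros and modes has non-zero permanent. The condition on the permanent cannot be replaced by any weaker condition on the zeros and modes alone. The freedom to allocate the modes is essential: there are systems with $p$ outputs for which exactly one of the $p!$ allocations works.
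\end{abstract}

\section{Introduction}

State feedback can assign any self-conjugate spectrum to a reachable system \cite{Wonham}. When there are several inputs it also leaves some freedom in the eigenvectors, and Moore \cite{Moore} showed how to use this freedom to decide which modes appear in which outputs. His method underlies the design of non-overshooting \cite{SN} and globally monotonic \cite{NTSF} tracking controllers. Garone, Ntogramatzidis and Padula \cite{GNP} placed these designs in a general setting, called \emph{state-to-output decoupling}, in which the $i$-th output displays $\nu_i$ modes that no other output sees.

Using Rado's theorem on independent transversals, \cite{GNP} gives two kinds of solvability conditions. The first applies when the modes of each output are listed in advance, and its outcome depends on their values. The second applies when only the numbers $\nu_i$ are given, and it guarantees that \emph{some} modes can be found. Neither says whether decoupling restricts the closed-loop spectrum. It is therefore natural to ask:
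\begin{quote}
\emph{Suppose that $(\nu_1,\ldots,\nu_p)$ is attainable, and let $\Lambda$ be a given set of $\nu_1+\cdots+\nu_p$ stable modes. Can $\Lambda$ always be shared among the outputs, with $\nu_i$ modes going to the $i$-th, so that decoupling is achieved?}
\end{quote}
For almost all real $\Lambda$ any allocation will do. The issue is whether there are exceptional spectra, for which all allocations fail at once.

The closest result that we know is due to Padula, Ferrante and Ntogramatzidis \cite{PFN}. They proved that the candidate eigenvectors obtained from \emph{one} Rosenbrock pencil, at distinct points other than the zeros, span a subspace whose dimension does not depend on those points. In decoupling, each output has its own pencil, and this invariance is lost. Rado's theorem does not settle the question either. We need one eigenvector for each mode, $\nu_i$ eigenvectors for each output, and linear independence, which amounts to a common basis of three matroids rather than two.

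In this paper we answer the question for right invertible systems and distinct real modes. When the number of visible modes is the least possible, there are no exceptional spectra (Corollary \ref{cor:main}). This holds whatever the invariant zeros are: they may be complex, repeated or non-minimum-phase. When more modes are visible, and they avoid the uncancelled zeros $z_k$, an exception can occur only if the permanent of the Cauchy matrix $[1/(z_k-\lambda_j)]$ vanishes (Theorem \ref{th:main}). Conversely, whenever this permanent vanishes, $\Lambda$ is exceptional for some system with those zeros (Theorem \ref{th:sharp}). We also give a randomized construction of the feedback.

The proof rests on an interpolation formula which recovers the determinant of the eigenvector matrix, as a function of all the modes, from its values at the permutations of a single spectrum. The formula comes from the cancellation used by Carlitz and Levine \cite{CL} to prove Borchardt's identity \cite{Borchardt}. A non-vanishing permanent has been used before to produce a good ordering, in the different setting of additive Latin transversals \cite{DKSS}.

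\medskip
\noindent{\bf Notation.} We write $\sigma(A)$ for the spectrum of $A$, $A|\gV$ for its restriction to an invariant subspace, and $\langle A\,|\,\mathcal B\rangle$ for the $A$-invariant subspace generated by $\mathcal B$. A real subspace and its complexification are denoted by the same symbol. The $i$-th unit vector is $e_i$, and $S_N$ is the group of permutations of $\{1,\ldots,N\}$. The permanent of an $N\times N$ matrix is $\per M=\sum_{\pi\in S_N}\prod_k M_{k,\pi(k)}$.

\section{Problem statements}

Consider the system
\[
\Sigma:\qquad \gD x(t)=A\,x(t)+B\,u(t),\qquad y(t)=C\,x(t)+D\,u(t),
\]
with $x\in\real^n$, $u\in\real^m$ and $y\in\real^p$. In continuous time $\gD$ is the derivative and $\complex_g$ is the open left half-plane. In discrete time $\gD$ is the forward shift, $\complex_g$ is the open unit disc, and $e^{\lambda t}$ is to be read as $\lambda^t$. Let $\real_g=\real\cap\complex_g$.

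\begin{assumption}
$\Sigma$ is right invertible, i.e., $P(\lambda)=\left[\begin{smallmatrix}A-\lambda I&B\\ C&D\end{smallmatrix}\right]$ has full row rank for all but finitely many $\lambda\in\complex$.
\end{assumption}

The invariant zeros are the roots of the greatest common divisor of the maximal minors of $P(\lambda)$, listed with multiplicity. We work with the closed loop
\begin{equation}\label{cl}
\gD x=(A+BF)\,x,\qquad y=(C+DF)\,x,\qquad x(0)=x_0,
\end{equation}
where $F$ is real. In the tracking problem of \cite{GNP}, these are the equations of the error.

\begin{definition}\label{def:dec}
A matrix $F$ with $\sigma(A+BF)\subset\complex_g$ is \emph{decoupling} if there are finite sets $\Lambda_1,\ldots,\Lambda_p\subset\complex$, and linearly independent linear forms $\beta_{i,\lambda}$ on $\complex^n$, such that the output of \eqref{cl} is
\begin{equation}\label{dec}
y_i(t)=\sum_{\lambda\in\Lambda_i}\beta_{i,\lambda}(x_0)\,e^{\lambda t},\qquad i=1,\ldots,p.
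\end{equation}
The elements of the sets $\Lambda_i$ are the \emph{visible modes}. We call $(\Lambda_1,\ldots,\Lambda_p)$ the \emph{allocation}, $\nu=(\card\Lambda_1,\ldots,\card\Lambda_p)$ the \emph{distribution}, and the unobservable subspace of \eqref{cl} the \emph{hidden subspace} of $F$.
\end{definition}

This is \cite[Definition 1]{GNP}, except that we do not forbid Jordan chains which are invisible from the output.

Recall that $F_0$ is a \emph{friend} of a subspace $\gV$ if $(A+BF_0)\gV\subseteq\gV\subseteq\ker(C+DF_0)$. We call $\gV$ a \emph{stabilizability subspace} if it has a friend with $\sigma(A+BF_0|\gV)\subset\complex_g$. There is a largest such subspace, denoted by $\gV^\star_g$ \cite{TSH}. Every hidden subspace is a stabilizability subspace.

Given such $\gV$ and $F_0$, let $N=n-\dim\gV$, and let $Q:\real^n\to\real^N$ be a surjection with kernel $\gV$. We exclude the trivial case $N=0$. The \emph{quotient system} $(\tilde A,\tilde B,\tilde C,D)$ is defined by
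\[
\tilde A\,Q=Q\,(A+BF_0),\qquad \tilde B=QB,\qquad \tilde C\,Q=C+DF_0,
\]
and its Rosenbrock pencil is denoted by $\tilde P(\lambda)$. Its invariant zeros are the \emph{uncancelled zeros}, and their list is denoted by $\gZ_\gV$. A distribution $\nu$ is \emph{attainable with $\gV$} if some decoupling feedback has distribution $\nu$, hidden subspace $\gV$, and no visible mode in $\gZ_\gV$. The modes of that feedback may be complex.

\begin{problem}\label{pro1}
Let $\gV$ be a stabilizability subspace of codimension $N$, let $\nu_1,\ldots,\nu_p$ be non-negative integers with sum $N$, and let $\Lambda\subset\real_g\setminus\gZ_\gV$ be a set of $N$ distinct numbers. Find a decoupling feedback with hidden subspace $\gV$ and distribution $\nu$ such that $\Lambda_1\cup\cdots\cup\Lambda_p=\Lambda$.
\end{problem}

Problem \ref{pro1} lies between Problems 1B and 1C of \cite{GNP}. The former prescribes each $\Lambda_i$, and the latter prescribes only $\nu$.

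\begin{problem}\label{pro2}
Let $\Lambda\subset\real_g$ be a set of $N$ distinct numbers, and let $\gZ$ be a self-conjugate list of at most $N$ complex numbers outside $\Lambda$. Determine whether Problem \ref{pro1} is solvable for every $\Sigma$ and $\gV$ of codimension $N$ with $\gZ_\gV=\gZ$, and for every $\nu$ attainable with $\gV$.
\end{problem}

Both problems are governed by one number. For $\gZ=(z_1,\ldots,z_r)$ and $\Lambda=\{\lambda_1,\ldots,\lambda_N\}$, let
\begin{equation}\label{Gamma}
\Gamma(\gZ,\Lambda)=\sum_{j_1,\ldots,j_r\ \text{distinct}}\ \prod_{k=1}^r\frac{1}{z_k-\lambda_{j_k}},
\end{equation}
with $\Gamma=1$ if $r=0$. This is the permanent of an $r\times N$ Cauchy matrix.

\section{Geometric preliminaries}

Let $\Sigma_{(i)}$ be obtained from $\Sigma$ by deleting the $i$-th output. As in \cite{GNP}, $\gR^\star_i$ denotes the largest output-nulling reachability subspace of $\Sigma_{(i)}$, and $\gR_i(\lambda)$ is the space of states $x$ such that $P(\lambda)\col{x}{u}$ is a multiple of $\col{0}{e_i}$ for some $u$. By \cite[Proposition 4]{ML},
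\begin{equation}\label{ML}
\gR^\star_i=\sum_{\lambda\in E}\gR_i(\lambda)
\end{equation}
for every infinite set $E\subseteq\real$ that contains no invariant zero of $\Sigma_{(i)}$. The first lemma is the eigenvector description of decoupling used in \cite{GNP}, written modulo the hidden subspace.

\begin{lemma}\label{lem:eig}
A stabilizing $F$ is decoupling, with allocation $(\Lambda_1,\ldots,\Lambda_p)$ and hidden subspace $\gV$, if and only if $F$ is a friend of $\gV$ and there are vectors $x_{i,\lambda}$, $\lambda\in\Lambda_i$, which form a basis of $\complex^n$ modulo $\gV$ and satisfy
\begin{equation}\label{eig}
(A+BF-\lambda I)\,x_{i,\lambda}\in\gV,\qquad (C+DF)\,x_{i,\lambda}=e_i .
\end{equation}
\end{lemma}

\begin{proof}
Distinct exponentials are linearly independent. Hence, whenever \eqref{dec} holds, the hidden subspace is the common kernel of the forms $\beta_{i,\lambda}$. If the vectors $x_{i,\lambda}$ exist, then \eqref{dec} holds with $\beta_{i,\lambda}(x_0)$ equal to the coordinates of $x_0$ modulo $\gV$.

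Conversely, applying $\gD$ to \eqref{dec} gives $\beta_{i,\lambda}\circ(A+BF)=\lambda\,\beta_{i,\lambda}$. Setting $t=0$ shows that the $i$-th row of $C+DF$ is $\sum_{\lambda\in\Lambda_i}\beta_{i,\lambda}$. Thus any family of vectors dual to the forms $\beta_{i,\lambda}$ satisfies \eqref{eig}.
\end{proof}

\begin{lemma}\label{lem:quot}
The quotient system is right invertible. The list $\gZ_\gV$ depends only on $\Sigma$ and $\gV$, and its elements are invariant zeros of $\Sigma$. If $\gV=\gV^\star_g$, none of them lies in $\complex_g$.
\end{lemma}

\begin{proof}
The identity
\begin{equation}\label{intertw}
\begin{bmatrix}Q&0\\0&I\end{bmatrix}P(\lambda)=\tilde P(\lambda)\begin{bmatrix}Q&0\\-F_0&I\end{bmatrix}
\end{equation}
shows that $\tilde P(\lambda)$ has full row rank whenever $P(\lambda)$ has. Changing $Q$ is a change of coordinates in the quotient. Replacing $F_0$ by another friend $F_1$ applies to the quotient the feedback $(F_1-F_0)J$, where $QJ=I$. Neither operation alters the invariant zeros.

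Let $\gV=\gV^\star_g$, and suppose that $z\in\gZ_\gV\cap\complex_g$. Then $\dim\ker\tilde P(z)>m-p$. The vectors of this kernel with zero state component belong to $\ker\tilde P(\lambda)$ for all $\lambda$, so they span at most $m-p$ dimensions. Hence $\tilde P(z)\col{v}{w}=0$ for some $v\neq0$. If $v$ and $\overline v$ are dependent, we scale $v$ to be real and take real parts, replacing $z$ by $\operatorname{Re}z\in\complex_g$ and $w$ by $\operatorname{Re}w$. In either case there is a real $\tilde F$ with $\tilde Fv=w$. The friend $F_0+\tilde FQ$ then shows that the preimage under $Q$ of $\spn\{\operatorname{Re}v,\operatorname{Im}v\}$ is a stabilizability subspace. It is larger than $\gV^\star_g$, which is a contradiction.
\end{proof}

The next lemma expresses candidate eigenvectors for all the outputs through the resolvent of a single matrix.

\begin{lemma}\label{lem:form}
Let $\gZ_\gV=(z_1,\ldots,z_r)$, let $\alpha\in\real\setminus\gZ_\gV$, and let $\varepsilon>0$. Then $r\le N$, and $\tilde P(\alpha)$ has a real right inverse $R$ whose first $N$ rows $[\,T\ \ g_1\ \cdots\ g_p\,]$, with $T$ square, have the following properties. Here $s=\lambda-\alpha$.
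\begin{enumerate}
\item[(a)] The eigenvalues of $T$ are $1/(z_1-\alpha),\ldots,1/(z_r-\alpha)$ and $N-r$ numbers of modulus less than $\varepsilon$.
\item[(b)] If $I-sT$ is invertible, the vectors $v_i(\lambda)$ and $w_i(\lambda)$ defined by
\begin{equation}\label{vw}
v_i(\lambda)=(I-sT)^{-1}g_i,\qquad
\begin{bmatrix}v_i(\lambda)\\ w_i(\lambda)\end{bmatrix}=R\begin{bmatrix}s\,v_i(\lambda)\\ e_i\end{bmatrix}
\end{equation}
satisfy $\tilde P(\lambda)\col{v_i(\lambda)}{w_i(\lambda)}=\col{0}{e_i}$.
\item[(c)] If $\lambda\in\complex\setminus\gZ_\gV$ and $\tilde P(\lambda)\col{v}{w}=\col{0}{\delta e_i}$ with $\delta\in\complex$, then $v\in\gK_i$, where $\gK_i=\langle T\,|\,\spn\{g_i\}\rangle$.
\item[(d)] $\gK_i=Q\,\gR^\star_i$, and this subspace is spanned by the vectors $v_i(\lambda)$ with $\lambda$ real.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be a basis matrix of $\ker\tilde P(\alpha)$, and let $H$ consist of its first $N$ rows. Begin with any real right inverse $R$, whose first $N$ rows are $[\,T\ \ G\,]$. The matrix $[\,R\ \ K\,]$ is invertible, and
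\[
\tilde P(\lambda)\,[\,R\ \ K\,]=\begin{bmatrix}I-sT&-sG&-sH\\0&I&0\end{bmatrix}.
\]
Let $\gW=\langle T\,|\,\ima H\rangle$. Let $(T_c,H_c)$ be the reachable part of $(T,H)$, and let $T_u$ be the map induced by $T$ on $\real^N/\gW$. The pencil $[\,I-sT_c\ \ -sH_c\,]$ has full row rank for all $s\in\complex$, so unimodular column operations reduce it to $[\,I\ \ 0\,]$. The greatest common divisor of the maximal minors of $\tilde P(\lambda)$ is therefore $\det(I-sT_u)$. Thus $r\le N$, and the non-zero eigenvalues of $T_u$ are the numbers $1/(z_k-\alpha)$.

Replacing $R$ by $R+K\,[\,L\ \ M\,]$ replaces $(T,G)$ by $(T+HL,\,G+HM)$ and preserves $\gW$ and $T_u$. Choose $L$ so that the new $T|\gW$ has distinct real eigenvalues, of modulus less than $\varepsilon$ and outside $\sigma(T_u)$. This gives (a). If $\ell$ is a left eigenvector of $T$ for one of these simple eigenvalues, then $\ell H\ne0$: otherwise $\ell$ would vanish on $\gW$, and the eigenvalue would belong to $\sigma(T_u)$. We can thus choose $M$ so that $\ell g_i\neq0$ for all these $\ell$ and all $i$. Since spectral projectors are polynomials in $T$, we obtain $\gW\subseteq\gK_i$ for all $i$.

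The two equations in \eqref{vw} are consistent because $v_i(\lambda)=sTv_i(\lambda)+g_i$. Multiplying the second one by $\tilde P(\alpha)$ gives (b).

In (c) we have $\tilde P(\alpha)\col{v}{w}=\col{sv}{\delta e_i}$, so $\col{v}{w}-R\col{sv}{\delta e_i}\in\ima K$. Therefore
\[
(I-sT)\,v\in\delta g_i+\ima H\subseteq\gK_i .
\]
Since $\lambda\notin\gZ_\gV$, the map $I-sT$ is invertible modulo $\gW$, and hence modulo $\gK_i$. Thus $v\in\gK_i$.

For (d), let $E$ be the set of real $\lambda$ which lie outside $\gZ_\gV$ and $\sigma(A+BF_0|\gV)$, are not invariant zeros of $\Sigma_{(i)}$, and make $I-sT$ invertible. Let $\lambda\in E$. By \eqref{intertw} and (c), $Q\gR_i(\lambda)\subseteq\gK_i$. If $Qx=v_i(\lambda)$, then by (b) the vector $(A+BF_0-\lambda I)x+Bw_i(\lambda)$ lies in $\gV$, and it can be made zero by adding to $x$ an element of $\gV$. The corresponding output is still $e_i$, so $v_i(\lambda)\in Q\gR_i(\lambda)$. Finally, a linear form which annihilates $v_i(\lambda)$ for all $\lambda\in E$ annihilates the rational function $(I-sT)^{-1}g_i$, and hence its Taylor coefficients $T^kg_i$. These vectors $v_i(\lambda)$ therefore span $\gK_i$, and (d) follows from \eqref{ML}.
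\end{proof}

\subsection{Preliminaries on transversals and permanents}

We use the theorem of \cite{Rado} in the following form.

\begin{theorem}[Rado]\label{th:rado}
Given subsets $Y_1,\ldots,Y_N$ of $\real^N$, there is a basis whose $j$-th vector lies in $Y_j$ for every $j$ if and only if $\dim\sum_{j\in J}\spn Y_j\ge\card J$ for all $J\subseteq\{1,\ldots,N\}$.
\end{theorem}

In the next two statements, $T\in\complex^{N\times N}$ has eigenvalues $t_1,\ldots,t_N$, and $s_1,\ldots,s_N$ are distinct numbers such that each $I-s_jT$ is invertible. For $\pi\in S_N$ we write $s_\pi=(s_{\pi(1)},\ldots,s_{\pi(N)})$. The following lemma is the cancellation behind Borchardt's identity, see \cite{CL}.

\begin{lemma}\label{lem:cycle}
If $b\in\complex^N$ and $\pi,\tau\in S_N$ are different, the vectors
\[
(I-s_{\pi(j)}T)^{-1}(I-s_{\tau(j)}T)^{-1}\,b,\qquad j=1,\ldots,N,
\]
are linearly dependent.
\end{lemma}

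\begin{proof}
The $j$-th vector, multiplied by $s_{\pi(j)}-s_{\tau(j)}$, equals
\[
s_{\pi(j)}(I-s_{\pi(j)}T)^{-1}b-s_{\tau(j)}(I-s_{\tau(j)}T)^{-1}b .
\]
These differences add up to zero, and the multipliers are not all zero.
\end{proof}

The next result is the main tool of the paper.

\begin{theorem}\label{th:perm}
For $h_1,\ldots,h_N\in\complex^N$, define
\[
\Delta(\xi_1,\ldots,\xi_N)=\det\big[\,(I-\xi_1T)^{-1}h_1\ \ \cdots\ \ (I-\xi_NT)^{-1}h_N\,\big],
\qquad
\gamma=\per\Big[\frac1{1-t_ks_j}\Big]_{k,j}.
\]
\begin{enumerate}
\item[(a)] We have $\sum_{\pi\in S_N}\Delta(s_\pi)=\gamma\,\det[\,h_1\ \cdots\ h_N\,]$.
\item[(b)] If $\gamma\neq0$ and $\Delta$ is not identically zero, then $\Delta(s_\pi)\neq0$ for some $\pi\in S_N$.
\end{enumerate}
\end{theorem}

In our application the vectors $h_j$ repeat as soon as some $\nu_i$ exceeds one. The sum in (a) is then zero, so (b) does not follow from (a).

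\begin{proof}
Suppose first that $t_1,\ldots,t_N$ are distinct. Let $\gH$ be the linear span of the functions
\[
\phi_\rho(\xi)=\prod_{j=1}^N\frac1{1-t_{\rho(j)}\,\xi_j},\qquad\rho\in S_N,
\]
so that $\dim\gH\le N!$. Diagonalizing $T$ and expanding the determinant shows that $\Delta\in\gH$. For every $\rho$ we have $\sum_\pi\phi_\rho(s_\pi)=\gamma$ and $\phi_\rho(0)=1$. By linearity,
\begin{equation}\label{mean}
\sum_{\pi\in S_N}f(s_\pi)=\gamma\,f(0)\qquad\text{for all }f\in\gH .
\end{equation}
Taking $f=\Delta$ gives (a). Now define
\[
L_\pi(\xi)=\det\Big[\frac1{(1-t_ks_{\pi(j)})(1-t_k\xi_j)}\Big]_{k,j}\ \Big/\ \det\Big[\frac1{1-t_ks_{\pi(j)}}\Big]_{k,j}.
\]
By Cauchy's formula the denominator equals
\begin{equation}\label{cauchy}
\operatorname{sgn}(\pi)\,\frac{\prod_{k<l}(t_l-t_k)(s_l-s_k)}{\prod_{k,j}(1-t_ks_j)},
\end{equation}
which is not zero. Expanding the numerator shows that $L_\pi\in\gH$, and clearly $L_\pi(0)=1$. Lemma \ref{lem:cycle}, applied to $\diag(t_1,\ldots,t_N)$ and $b=(1,\ldots,1)^\top$, gives $L_\pi(s_\tau)=0$ for $\tau\ne\pi$. Then \eqref{mean} gives $L_\pi(s_\pi)=\gamma$, which is Borchardt's identity. If $\gamma\neq0$, the $N!$ functions $L_\pi$ are therefore linearly independent, and they form a basis of $\gH$. Expanding $\Delta$ in this basis and evaluating at the points $s_\pi$, we find
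\begin{equation}\label{interp}
\gamma\,\Delta(\xi)=\sum_{\pi\in S_N}\Delta(s_\pi)\,L_\pi(\xi).
\end{equation}

We now remove the assumption on the eigenvalues. The numerator of $L_\pi$, multiplied by $\prod_{k,j}(1-t_ks_j)(1-t_k\xi_j)$, is a polynomial which is alternating in $t_1,\ldots,t_N$. It is thus divisible by $\prod_{k<l}(t_l-t_k)$. By \eqref{cauchy}, $L_\pi$ is a polynomial in $(t,\xi)$ divided by $\prod_{k,j}(1-t_k\xi_j)$, so it extends continuously to coincident $t_k$. By perturbing the diagonal of a triangular form, we can approximate any $T$ by matrices with distinct eigenvalues, and the condition $\gamma\ne0$ survives small perturbations. In the limit, (a) holds for every $T$, and \eqref{interp} holds whenever $\gamma\ne0$. Statement (b) follows from \eqref{interp}.
\end{proof}

It remains to find when the permanent is non-zero. For a finite set $\Lambda\subset\real$, let $\mathbb D_\Lambda$ be the closed disc of the complex plane having $[\min\Lambda,\max\Lambda]$ as a diameter.

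\begin{lemma}\label{lem:disc}
Let $\Lambda$ be a set of $N$ real numbers, and let $\gZ$ be a self-conjugate list of at most $N$ points outside $\mathbb D_\Lambda$. Then $\Gamma(\gZ,\Lambda)\neq0$.
\end{lemma}

\begin{proof}
Arrange the non-real entries of $\gZ$ in conjugate pairs. In \eqref{Gamma}, collect the terms that differ only by exchanging the two modes attached to some of these pairs. Then $\Gamma$ becomes a non-empty sum of products. Each product has a factor $1/(z-\lambda)$ for each real $z$, and a factor
\[
\frac1{(z-\lambda)(\overline z-\mu)}+\frac1{(z-\mu)(\overline z-\lambda)}
=2\,\frac{\big|z-\frac{\lambda+\mu}2\big|^2-\big(\frac{\lambda-\mu}2\big)^2}{|z-\lambda|^2\,|z-\mu|^2}
\]
for each pair $z,\overline z$, where $\lambda,\mu\in\Lambda$. The sign of a factor of the first kind depends only on $z$. A factor of the second kind is positive, because $\mathbb D_{\{\lambda,\mu\}}\subseteq\mathbb D_\Lambda$. All the products are thus non-zero and of the same sign.
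\end{proof}

\section{Solution of Problem 1}

We first solve Problem \ref{pro1} under the hypothesis $\Gamma(\gZ_\gV,\Lambda)\neq0$. We then show that this hypothesis always holds when $\gV=\gV^\star_g$.

\begin{theorem}\label{th:main}
Let $\gV$, $\nu$ and $\Lambda$ be as in Problem \ref{pro1}. Suppose that $\Gamma(\gZ_\gV,\Lambda)\ne0$, which is the case in particular if $\mathbb D_\Lambda$ contains no uncancelled zero. The following are equivalent:
\begin{enumerate}
\item[(i)] Problem \ref{pro1} is solvable;
\item[(ii)] $\nu$ is attainable with $\gV$;
\item[(iii)] for all $S\subseteq\{1,\ldots,p\}$,
\begin{equation}\label{dim}
\dim\Big(\gV+\sum_{i\in S}\gR^\star_i\Big)\ \ge\ \dim\gV+\sum_{i\in S}\nu_i .
\end{equation}
\end{enumerate}
When these hold, the solution can be chosen to agree on $\gV$ with any given friend $F_0$ such that $\sigma(A+BF_0|\gV)\subset\complex_g$.
\end{theorem}

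The inequalities \eqref{dim} are those of \cite{GNP} for Problem 1C, with the hidden subspace fixed. What is new is that they imply (i), although they do not involve $\Lambda$.

\begin{proof}
The assertion about $\mathbb D_\Lambda$ is Lemma \ref{lem:disc}, and (i) clearly implies (ii). By Lemma \ref{lem:form}(d), condition \eqref{dim} can be written as
\begin{equation}\label{dimK}
\dim\sum_{i\in S}\gK_i\ \ge\ \sum_{i\in S}\nu_i .
\end{equation}

Assume (ii). Let $F$ be a feedback that attains $\nu$, and let $x_{i,\lambda}$ be the vectors of Lemma \ref{lem:eig}. From \eqref{eig} and \eqref{intertw},
\begin{equation}\label{proj}
\tilde P(\lambda)\begin{bmatrix}Q\,x_{i,\lambda}\\ (F-F_0)\,x_{i,\lambda}\end{bmatrix}=\begin{bmatrix}0\\ e_i\end{bmatrix}.
\end{equation}
By Lemma \ref{lem:form}(c), $Qx_{i,\lambda}\in\gK_i$. These vectors are linearly independent, so \eqref{dimK} holds. This proves (iii).

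Assume (iii). Write $\Lambda=\{\lambda_1,\ldots,\lambda_N\}$, fix $\alpha\in\real\setminus\gZ_\gV$, and put $s_j=\lambda_j-\alpha$. If $t_k=1/(z_k-\alpha)$ for $k\le r$ and $t_k=0$ for $k>r$, then $1-t_ks_j$ equals $(z_k-\lambda_j)/(z_k-\alpha)$ or $1$, respectively. It is never zero, and
\begin{equation}\label{gG}
\per\Big[\frac1{1-t_ks_j}\Big]_{k,j}=(N-r)!\ \Gamma(\gZ_\gV,\Lambda)\prod_{k=1}^r(z_k-\alpha).
\end{equation}
The right-hand side is not zero. Apply Lemma \ref{lem:form} with $\varepsilon$ so small that, by continuity, each $I-s_jT$ is invertible and the permanent $\gamma$ of Theorem \ref{th:perm} is not zero.

Let $i_1,\ldots,i_N$ be a sequence in which each output index $i$ occurs $\nu_i$ times, and put $h_j=g_{i_j}$. Let $Y_j$ be the set of the vectors $v_{i_j}(\lambda)$ with $\lambda$ real, which spans $\gK_{i_j}$. By \eqref{dimK} and Theorem \ref{th:rado}, the function $\Delta$ is not identically zero. By Theorem \ref{th:perm}(b), there is a permutation $\pi$ for which the real matrix
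\[
V=\big[\,v_{i_1}(\lambda_{\pi(1)})\ \ \cdots\ \ v_{i_N}(\lambda_{\pi(N)})\,\big]
\]
is invertible. Form $W$ in the same way from the vectors $w_{i_j}(\lambda_{\pi(j)})$, and define
\begin{equation}\label{F}
F=F_0+W\,V^{-1}Q .
\end{equation}
This matrix agrees with $F_0$ on $\gV$. Choose $x_j$ so that $Qx_j$ is the $j$-th column of $V$. By Lemma \ref{lem:form}(b),
\[
(A+BF-\lambda_{\pi(j)}I)\,x_j\in\gV,\qquad (C+DF)\,x_j=e_{i_j}.
\]
The spectrum of $A+BF$ thus consists of $\sigma(A+BF_0|\gV)$ and $\Lambda$, so $F$ is stabilizing. By Lemma \ref{lem:eig}, $F$ solves Problem \ref{pro1} with $\Lambda_i=\{\lambda_{\pi(j)}:i_j=i\}$.
\end{proof}

\subsection{The least number of visible modes}

Since every hidden subspace lies in $\gV^\star_g$, the entries of any distribution add up to at least $N^\star=n-\dim\gV^\star_g$. The following corollary shows that this bound is reached whenever decoupling is possible, and that the visible spectrum can then be any set of distinct real stable numbers.

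\begin{corollary}\label{cor:main}
Let $\Lambda\subset\real_g$ be any set of $N^\star$ distinct numbers.
\begin{enumerate}
\item[(a)] Let $\nu_1+\cdots+\nu_p=N^\star$. There is a decoupling feedback with distribution $\nu$ and set of visible modes $\Lambda$ if and only if there is a decoupling feedback with distribution $\nu$, and if and only if \eqref{dim} holds for all $S$ with $\gV=\gV^\star_g$.
\item[(b)] If some decoupling feedback has distribution $\bar\nu$, then there is a decoupling feedback with set of visible modes $\Lambda$ whose distribution $\nu$ has sum $N^\star$ and satisfies $\nu_i\le\bar\nu_i$ for all $i$. The same $\nu$ serves for every $\Lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\gV=\gV^\star_g$. In both continuous and discrete time $\mathbb D_\Lambda\subset\complex_g$. By Lemma \ref{lem:quot}, $\complex_g$ contains no uncancelled zero. Hence Theorem \ref{th:main} applies, and no visible mode of a decoupling feedback lies in $\gZ_\gV$. A decoupling feedback whose distribution has sum $N^\star$ must have hidden subspace $\gV^\star_g$, and (a) follows.

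In (b), the hidden subspace of the given feedback is contained in $\gV^\star_g$. Its vectors $x_{i,\lambda}$ therefore satisfy \eqref{proj}, so that $Qx_{i,\lambda}\in\gK_i$, and these images span $\complex^{N^\star}$. Extract a basis from them, and let $\nu_i$ count the selected vectors with first index $i$. Then $\nu_i\le\bar\nu_i$ and \eqref{dimK} holds, so (a) applies.
\end{proof}

\begin{remark}
The monotonic tracking design of \cite{NTSF} places at most one mode in each output. Suppose that a decoupling feedback of this kind exists. By Corollary \ref{cor:main}(b), any $N^\star$ distinct rates, negative in continuous time or in $(0,1)$ in discrete time, can be matched to the outputs so that the response is monotonic from every initial state.
\end{remark}

\begin{remark}
The feedback \eqref{F} leaves the hidden dynamics unchanged. If $A+BF_0|\gV$ is diagonalizable and has no eigenvalue in $\Lambda$, the whole closed loop is diagonalizable, as is required in \cite{GNP}.
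\end{remark}

\subsection{Construction of the feedback}

To apply \eqref{F} one must find a suitable allocation among $N!/(\nu_1!\cdots\nu_p!)$ candidates. Enumeration can be avoided with the random weights technique used for exact matroid problems \cite{CGM}.

\begin{corollary}\label{cor:alg}
Suppose that the hypothesis and the conditions of Theorem \ref{th:main} hold. Given the vectors $v_i(\lambda_j)$ used in its proof, a randomized procedure finds a suitable allocation by evaluating, on average, at most $(Np+2)\prod_{i}(\nu_i+1)$ determinants of order $N$.
\end{corollary}

\begin{proof}
For a $p\times N$ matrix $\Omega=[\omega_{ij}]$ and $\theta\in\real^p$, let $f_\Omega(\theta)$ be the determinant whose $j$-th column is $\sum_i\omega_{ij}\,\theta_i\,v_i(\lambda_j)$. The coefficient of $\theta_1^{\nu_1}\cdots\theta_p^{\nu_p}$ in $f_\Omega$ is
\[
c(\Omega)=\sum_\kappa\det\big[\,v_{\kappa(1)}(\lambda_1)\ \cdots\ v_{\kappa(N)}(\lambda_N)\,\big]\prod_{j=1}^N\omega_{\kappa(j),j},
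\]
where $\kappa$ runs over the maps that take each value $i$ exactly $\nu_i$ times. By the proof of Theorem \ref{th:main}, $c$ is a non-zero polynomial of degree $N$. Draw the entries of $\Omega$ independently and uniformly from $\{1,\ldots,2N\}$ until $c(\Omega)\ne0$. Each draw succeeds with probability at least $1/2$ \cite{Schwartz}.

Since $c$ is linear in each column of $\Omega$, we can replace the columns one at a time by unit vectors while keeping $c(\Omega)\neq0$. After at most $Np$ evaluations, $\Omega$ describes a single map $\kappa$ with non-zero determinant. Finally, $f_\Omega$ is homogeneous of degree $N$, so taking finite differences of order $\nu_i$ in each $\theta_i$ gives
\[
\nu_1!\cdots\nu_p!\;c(\Omega)=\sum_{0\le k_i\le\nu_i}f_\Omega(k_1,\ldots,k_p)\prod_{i=1}^p(-1)^{\nu_i-k_i}\binom{\nu_i}{k_i}.
\]
One evaluation of $c$ thus costs $\prod_i(\nu_i+1)$ determinants.
\end{proof}

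For a fixed number of outputs, this bound is polynomial in $N$.

\section{Solution of Problem 2}

We now show that the permanent is a true obstruction. The same family of systems shows that Theorem \ref{th:main} cannot guarantee more than one suitable allocation.

\begin{theorem}\label{th:sharp}
Let $\Lambda$ and $\gZ$ be as in Problem \ref{pro2}. There is a minimal invertible system with $n=m=p=N$ and invariant zeros $\gZ$ such that:
\begin{enumerate}
\item[(a)] every distribution with sum $N$ is attainable with $\gV=\{0\}$;
\item[(b)] of the $N!$ ways of giving a different element of $\Lambda$ to each output, exactly one is the allocation of a decoupling feedback if $\Gamma(\gZ,\Lambda)\ne0$, and none is if $\Gamma(\gZ,\Lambda)=0$.
\end{enumerate}
Consequently, the answer to Problem \ref{pro2} is affirmative if and only if $\Gamma(\gZ,\Lambda)\neq0$.
\end{theorem}

\begin{proof}
Fix $\alpha\in\real\setminus\gZ$ and put $s_j=\lambda_j-\alpha$. Let $T$ be the real $N\times N$ companion matrix whose eigenvalues are the numbers $1/(z_k-\alpha)$, completed by zeros. Let $b$ be a real cyclic vector of $T$, and define
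\[
g_i=(I-s_iT)^{-1}b,\qquad G=[\,g_1\ \cdots\ g_N\,].
\]
Suppose that $\sum_ic_ig_i=0$. The polynomial $f(t)=\sum_ic_i\prod_{j\ne i}(1-s_jt)$ has degree less than $N$ and satisfies $f(T)\,b=0$, so $f=0$. Hence $\sum_ic_i/(1-s_it)\equiv0$, and all the $c_i$ vanish because the $s_i$ are distinct. Thus $G$ is invertible, and we can consider the minimal system
\begin{equation}\label{test}
A=\alpha I,\qquad B=I,\qquad C=G^{-1},\qquad D=-G^{-1}T .
\end{equation}
With $s=\lambda-\alpha$ we have $\det P(\lambda)=\pm\det(I-sT)/\det G$. The system is therefore invertible, and its invariant zeros are $\gZ$. Moreover, $P(\lambda)\col{v}{w}=\col{0}{e_i}$ if and only if $w=sv$ and $(I-sT)\,v=g_i$.

Each $g_i$ is cyclic for $T$, so \eqref{ML} gives $\gR^\star_i=\real^N$ for all $i$. Thus \eqref{dim} holds for every distribution with sum $N$. Theorem \ref{th:main}, applied to $N$ modes in a small disc free of zeros, gives (a).

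An allocation of $N=n$ modes forces the hidden subspace to be $\{0\}$. By Lemma \ref{lem:eig} and \eqref{F}, the allocation $\Lambda_i=\{\lambda_{\pi(i)}\}$ is achieved if and only if the vectors $(I-s_{\pi(i)}T)^{-1}g_i$ are linearly independent. In the notation of Theorem \ref{th:perm}, with $h_i=g_i$, this means that $\Delta(s_\pi)\ne0$. By Lemma \ref{lem:cycle}, $\Delta(s_\pi)=0$ unless $\pi$ is the identity. Theorem \ref{th:perm}(a) then gives $\Delta(s_1,\ldots,s_N)=\gamma\det G$, and (b) follows from the identity \eqref{gG}.

The last assertion follows from Theorem \ref{th:main} when $\Gamma\ne0$, and from (a) and (b) when $\Gamma=0$.
\end{proof}

\begin{example}
In continuous time, take no zeros, $\Lambda=\{-1,-2,-3\}$ and $\alpha=0$. With $T$ the lower shift and $b=e_1$, the eigenvectors $v_i(\lambda)^\top$ of \eqref{test} are
\[
\begin{array}{c|ccc}
 & \lambda=-1&\lambda=-2&\lambda=-3\\ \hline
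i=1&(1,-2,3)&(1,-3,7)&(1,-4,13)\\
i=2&(1,-3,7)&(1,-4,12)&(1,-5,19)\\
i=3&(1,-4,13)&(1,-5,19)&(1,-6,27)
\end{array}
\]
The diagonal is a basis. Each transposition selects the same vector twice. Each cycle of length three selects $(1,-3,7)$, $(1,-5,19)$ and their mean. Five of the six allocations thus fail.
\end{example}

\begin{example}
In continuous time, let $A=\left[\begin{smallmatrix}-1&1\\-1&-1\end{smallmatrix}\right]$, $B=C=D=I$, $\gV=\{0\}$ and $\nu=(1,1)$. The uncancelled zeros are $-2\pm\mathrm i$. The vectors $v_1(\lambda)$ and $v_2(\mu)$ are parallel to $(\lambda+2,\,-1)^\top$ and $(1,\,\mu+2)^\top$, so they are independent exactly when $(\lambda+2)(\mu+2)\neq-1$. Hence $\nu$ is attainable, but both allocations of $\Lambda=\{-1,-3\}$ fail. Here the zeros lie on the boundary of $\mathbb D_\Lambda$, so the closed disc in Theorem \ref{th:main} cannot be replaced by its interior. The example also shows that Corollary \ref{cor:main}(a) does not extend to distributions with sum larger than $N^\star$.
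\end{example}

\begin{remark}
The modes in Corollary \ref{cor:main} cannot be arbitrary complex or repeated numbers. For two independent integrators, each with its own output, the distribution $(1,1)$ is attainable, but a real feedback cannot split a conjugate pair between the outputs. For a double integrator with one output, a repeated visible mode would need a Jordan chain, which Definition \ref{def:dec} excludes.
\end{remark}

\section*{Concluding remarks}

For a right invertible system with the least number of visible modes, the number of modes per output and a visible spectrum of distinct real stable values can be chosen independently of each other. The former is subject only to the dimension conditions of \cite{GNP}, and the latter is free, provided that the allocation is chosen last. With more visible modes, kept away from the uncancelled zeros, this independence is guaranteed exactly when the Cauchy permanent \eqref{Gamma} does not vanish.

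Two questions remain open. We do not know whether a suitable allocation can be found in polynomial time when the number of outputs grows. We also do not know which condition replaces $\Gamma\neq0$ for complex modes, where conjugate pairs must be allocated together.

\end{document}
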